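# The complexity of Delayed Acceptance for log-concave targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delayed Acceptance replaces the Metropolis–Hastings test by one test per factor of the target, so that a cheap surrogate can spare most evaluations of the costly factors. Two questions decide its value: how good the surrogate must be, and how much is lost by testing many factors separately. We answer both for arbitrary log-concave factors, with no smoothness assumption. The costly factors carry an effective dimension $M$, which lies between zero and the dimension of the target. Once each factor has been stripped of a tangent, a preconditioned Delayed Acceptance chain mixes from a warm start with $(1+M)^2$ costly evaluations, up to logarithms. Neither the dimension nor the number of factors enters this bound. The order $M^2$ is optimal up to logarithms, even among divide-and-conquer protocols in which each factor is held by a machine of unlimited power. We also show that the product slice sampler with any number of log-concave factors sharing a mode has a spectral gap of order at least $d^{-2}$ in dimension $d$, and that this order is attained.

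**Keywords:** MCMC, Delayed Acceptance, surrogate targets, effective dimension, spectral gap, slice sampling, communication complexity

## 1. Introduction

The cost of a Metropolis–Hastings algorithm is usually the cost of evaluating its target. We consider targets on $\mathbb R^d$ of the form

$$
\pi(x)\propto \exp\{-U(x)-V(x)\},\qquad V=\sum_{i=1}^n f_i ,\tag{1}
$$

where $U$ is cheap and the $f_i$ are costly, or are stored on different machines. The surrogate $e^{-U}$ may be a prior, a posterior based on part of the data, or a constant.

Christen and Fox (2005) used a surrogate to screen proposals. Banterle, Grazian, Lee and Robert (2015) extended the idea to any factorisation $\prod_i\rho_i(x,x')$ of the acceptance ratio with $\rho_i(x,x')=\rho_i(x',x)^{-1}$, accepting with probability

$$
\prod_{i}\min\{1,\rho_i(x,x')\}.\tag{2}
$$

Each factor thus holds a veto and needs to know nothing about the others. These authors point to two difficulties. The surrogate has to be close to the target or flatter than it, in a sense left open. And the acceptance rate may vanish as the number of factors grows. We resolve both difficulties when $U$ and the $f_i$ are convex, hard constraints being allowed.

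More precisely, let $m$ be the mean of $\pi$. When $V$ is finite with polynomial growth, the relevant quantity is

$$
M=\mathbb E_\pi\langle X-m,\nabla V(X)\rangle .\tag{3}
$$

Section 2.3 extends this definition to every convex $V$. In a Gaussian linear model with the prior as surrogate, $M$ is the trace of the hat matrix. In general $0\le M\le d$. We subtract from each $f_i$ its tangent at a common point, for instance one draw from $\pi$, and move these linear terms into the surrogate. The results are then as follows.

* **Upper bound (Theorem 1).** From a warm start, and with a proposal covariance of the right shape up to a constant factor, a Delayed Acceptance chain reaches accuracy $\varepsilon$ after testing $O\big((1+M)^2\log^2((2+M)/\varepsilon)\big)$ proposals on average. This holds for all $n$ and $d$. The chain keeps its uniform variates after a rejection. The original rule (2) also mixes in order $(1+M)^2$ steps when the surrogate is flat or Gaussian, with a polynomial dependence on $1/\varepsilon$ (Theorem 2).
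* **Lower bound (Theorem 3).** Every protocol that consults the factors through vetoes or broadcast bits needs order $M^2/\log M$ rounds in the worst case, whatever the machines compute locally. The same bound holds for the number of evaluations of $V$.
* **Slice sampling (Theorem 4).** For log-concave factors with a common mode, the worst-case spectral gap of the product slice sampler is of order $d^{-2}$, uniformly in the number of factors.

Earlier theory for Delayed Acceptance consists mainly of comparisons with the parent kernel (Banterle et al., 2015; Sherlock and Lee, 2022) and of scaling limits (Sherlock, Thiery and Golightly, 2021). Kutri and Scheichl (2026), in proposing a gradient-free chain of their own, note the lack of explicit mixing times for such methods. Rule (2) is known in physics as the factorised Metropolis filter (Michel, Kapfer and Krauth, 2014). Subtracting Taylor expansions from its factors is due to Cornish et al. (2019), who study smooth models in the large-sample limit.

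Dimension-free guarantees are known under Lipschitz or smoothness conditions on $V$, and they depend on the corresponding constants (Hairer, Stuart and Vollmer, 2014; Gopi, Lee and Liu, 2022; Andrieu et al., 2024). Without such conditions, the known cost from a warm start in isotropic position is about $d^2$ evaluations of the whole target (Kook, Vempala and Zhang, 2024; Kook and Vempala, 2025). Theorem 1 replaces $d$ by $M$ and lets the factors be tested separately. Vempala (2026) proves a nearly quadratic lower bound for sampling a convex body by membership queries. Theorem 3 grants a warm start and a preconditioner, and it covers arbitrary messages.

The upper bounds have three limits. They take the warm start and the tuning as given; these can be obtained once from any polynomial-time log-concave sampler. They do not count work done with the surrogate. And an accepted move still requires every factor to be evaluated, so the total work is not sublinear in $n$.

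Section 2 defines and validates the scheme and bounds its spectral gap. Section 3 scales the proposal and proves the matching upper and lower bounds. Section 4 treats slice sampling and other related methods, Section 5 gives examples, and Section 6 concludes.

## 2. Validation and convergence

Throughout, $U$ and the $f_i$ are closed convex functions with values in $(-\infty,\infty]$, and the right side of (1) has a finite positive integral. We write $m$ and $\Sigma$ for the mean and covariance of $\pi$. The point $m$ is interior to the domains of $U$ and of every $f_i$. The letters $c$ and $C$ denote positive universal constants, $\|\cdot\|$ is the total variation distance, and $\varphi$ and $\Phi$ are the standard normal density and distribution function. A law $\pi_0$ is *$w$-warm* if $\pi_0\le w\pi$.

### 2.1 The general scheme

Fix slopes $c_1,\dots,c_n\in\mathbb R^d$ and put

$$
h_i(x)=f_i(x)-\langle c_i,x\rangle,\qquad 
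\tilde\pi(x)\propto\exp\Big\{-U(x)-\sum_i\langle c_i,x\rangle\Big\},
$$

with $\tilde\pi$ scaled so that $\pi=\tilde\pi\, e^{-\sum_i h_i}$. The function $\tilde\pi$ need not be integrable. Given a positive definite matrix $\Gamma$ and $\sigma>0$, let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2\Gamma)$ density and define

$$
\tilde p(y)=\int\tilde\pi(x)\varphi_\sigma(y-x)\,dx,\qquad q_y(x)=\frac{\tilde\pi(x)\varphi_\sigma(y-x)}{\tilde p(y)} .
$$

The probability density $q_y$ involves no costly factor.

> **Algorithm 1.** To sample from $P_N(x,\cdot)$, where $1\le N\le\infty$:
>
> 1. Draw $Y\sim\mathcal N(x,\sigma^2\Gamma)$ and independent uniforms $u_1,\dots,u_n$. Set $T_i=h_i(x)-\log u_i$.
> 2. Repeat at most $N$ times. Draw $X'\sim q_Y$ and test $h_i(X')\le T_i$ for $i=1,\dots,n$, abandoning $X'$ at the first failure. If all tests pass, output $X'$ and stop.
> 3. If no proposal has passed, output $x$.

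The move $x\to Y\to X'$ defines a proposal kernel $Q$ that is reversible for $\tilde\pi$. Its Metropolis–Hastings ratio is therefore $\prod_i\rho_i$ with $\rho_i(x,x')=e^{h_i(x)-h_i(x')}$. Hence $P_1$ is exactly the algorithm (2) of Banterle et al. Each proposal costs at most one evaluation of each factor.

### 2.2 Validation

For $t\in\mathbb R^n$ let

$$
S_t=\{x: h_i(x)\le t_i\text{ for all }i\},\qquad p(y,t)=q_y(S_t),\qquad \lambda(dy,dt)=\tilde p(y)e^{-\sum_i t_i}\,dy\,dt .
$$

**Lemma 1.** *Every $P_N$ is $\pi$-reversible, and $P_\infty$ is positive semidefinite. When $x\sim\pi$, the pair $(Y,T)$ has law $p\,d\lambda$.*

*Proof.* The triple $(x,Y,T)$ has density $\tilde\pi(x)\varphi_\sigma(y-x)e^{-\sum_i t_i}\mathbf 1_{S_t}(x)$. Thus $(Y,T)\sim p\,d\lambda$, and given $(Y,T)$ the law of $x$ is $q_Y$ conditioned on $S_T$. The algorithm redraws $x$ from this conditional law with probability $1-(1-p)^N$, which depends only on $(Y,T)$, and otherwise leaves it unchanged. This is reversible. Finally, $\langle g,P_\infty g\rangle_\pi=\mathbb E\big[\mathbb E(g\mid Y,T)^2\big]\ge0$. ∎

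On the null event $p(Y,T)=0$ we let $P_\infty$ draw from $\pi$.

### 2.3 The effective dimension of the costly factors

For $s>0$ let

$$
\Psi(s)=\log\int\exp\Big\{-U(x)-sV\Big(m+\frac{x-m}{s}\Big)\Big\}\,dx .
$$

The integrand is log-concave in $(x,s)$, so $\Psi$ is concave by Prékopa's theorem. It exceeds $-\infty$ everywhere and is finite at $1$, so it is finite everywhere. We define

$$
M=\pi(V)+\Psi'(1+).
$$

Here $\pi(V)$ is finite, because $\pi(U+V)$ is finite and both $U$ and $V$ have affine minorants.

Neither $M$ nor the algorithm is affected by an affine change of coordinates or by adding constants to $U$ and the $f_i$. In the proofs, except in Section 3.3, we therefore assume

$$
m=0,\qquad \Sigma=I,\qquad f_i(0)=0,\qquad \Psi(1)=0 .\tag{4}
$$

Choose subgradients $c_i^*\in\partial f_i(m)$ and, under (4), set

$$
D_i(x)=f_i(x)-\langle c_i^*,x\rangle\ge0,\qquad D=\sum_iD_i,\qquad \mu_i=\pi(D_i),\qquad \mu=\sum_i\mu_i=\pi(V).
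$$

Concavity of $\Psi$ gives

$$
\Psi(s)\le (s-1)(M-\mu),\qquad s\ge1 .\tag{5}
$$

**Lemma 2.**

*(a) We have $0\le\pi(V)-V(m)\le M\le d$.*

*(b) We have $M\ge\mathbb E_\pi\langle X-m,\nabla V(X)\rangle$, with equality if $V$ is finite with polynomial growth.*

*(c) If $V$ depends on $x$ only through $r$ linear functionals, then $M\le r$.*

*Proof.* We have

$$
e^{\Psi(s)}=\int\exp\Big\{-U(x)-\sum_i\langle c_i^*,x\rangle-sD(x/s)\Big\}dx,
$$

and $s\mapsto sD(x/s)$ is convex and non-increasing. By Jensen's inequality, $\Psi(s)\ge\mathbb E_\pi[D(X)-sD(X/s)]\ge0$ for $s\ge1$. Fatou's lemma then yields

$$
M-\mu=\Psi'(1+)\ \ge\ \mathbb E_\pi[\langle X,\nabla D(X)\rangle-D(X)]\ \ge\ 0 .\tag{6}
$$

This proves $0\le\mu\le M$ and the inequality in (b). Suppose that $V$ is finite with polynomial growth. For $1<s\le2$, the difference quotients of the integrand are bounded by a polynomial times the integrand at $s=2$. The latter is integrable and log-concave, so it has all moments. Dominated convergence gives equality in (b).

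For $s\ge1$, convexity gives $U(sx)\ge sU(x)-(s-1)U(0)$. Substituting $sx$ for $x$ in the integral,

$$
\Psi(s)\le d\log s+(s-1)U(0)+\log\int e^{-s(U+V)},
$$

with equality at $s=1$. Hence $M\le d+U(0)-\pi(U)\le d$.

For (c), integrate $e^{-U}$ over the $d-r$ directions that $V$ ignores. The result is log-concave, and $\Psi$ and $\pi(V)$ are unchanged. Now apply (a) in $\mathbb R^r$. ∎

### 2.4 Modification of a given factorisation

We measure the quality of the slopes by

$$
\Delta=\sum_{i=1}^n\big|\Sigma^{1/2}(c_i-c_i^*)\big| .
$$

**Condition 1.** The numbers $\kappa$ and $L$ satisfy $\Gamma\preceq\Sigma\preceq\kappa\Gamma$ and $1+M+\Delta\le L$.

The next lemma shows that tangents at a single point allow $L$ to be of order $1+M$, whatever the value of $n$.

**Lemma 3.** *Under (4), $D_i\le2\mu_i$ on the ball $\{|x|\le1/4\}$. Moreover, let $c_i\in\partial f_i(z)$ for all $i$.*

*(a) If $|\Sigma^{-1/2}(z-m)|\le1/8$, then $\Delta\le16M$.*

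*(b) If $z$ is drawn from $\pi$, then $\mathbb E\Delta\le8M$.*

*Proof.* The set $B=\{\mathbb E_\pi[g(X)X]:0\le g\le2,\ \pi(g)=1\}$ is convex and compact. For a unit vector $\theta$, the variable $\xi=\langle\theta,X\rangle$ is log-concave with mean $0$ and variance $1$, so its density is at most $1$ (Lovász and Vempala, 2007). Let $\xi_0$ be its median. The choice $g=2\cdot\mathbf 1\{\xi>\xi_0\}$ gives $\mathbb E[g\xi]=\mathbb E|\xi-\xi_0|\ge1/4$. Thus $B$ contains the ball of radius $1/4$. At a point $x=\mathbb E[gX]$ of $B$, Jensen's inequality gives $D_i(x)\le\pi(gD_i)\le2\mu_i$.

Put $e_i=c_i-c_i^*\in\partial D_i(z)$. For $|x|\le1/4$,

$$
D_i(z)+\langle e_i,x-z\rangle\le D_i(x)\le2\mu_i .
$$

In case (a), take $x=z+e_i/(8|e_i|)$ to get $|e_i|\le16\mu_i$. In case (b), take $x=e_i/(4|e_i|)$ to get $|e_i|/4\le2\mu_i+\langle e_i,z\rangle-D_i(z)$. Summing and using (6) gives $\mathbb E\Delta\le4(2\mu+M-\mu)\le8M$. ∎

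For one factor and a flat surrogate, (b) amounts to a bound of order $d$ on the functional perimeter, a quantity studied by Eskenazis, Giannopoulos and Tziotziou (2026).

### 2.5 A spectral gap for any number of factors

Separate tests make the distance $\sum_i|D_i(x)-D_i(x')|$ the relevant one. We prove an isoperimetric inequality for it, starting on the line.

Let $\nu=e^{-\Lambda}$ be a log-concave probability density on an open interval, with distribution function $F$, median $s_0$ and standard deviation $\tau$. Put $H=\nu/\min(F,1-F)$ and $H_0=H(s_0)$. Derivatives are taken from the right. The function $J=\nu\circ F^{-1}$ is non-negative on $(0,1)$, and it is concave because $J'=-\Lambda'\circ F^{-1}$. It follows that

$$
|\Lambda'|\le H,\qquad H\ge H_0=2J(1/2)\ge\sup\nu\ge\frac1{4\tau}.\tag{7}
$$

The last step holds because every density satisfies $\sup\nu\ge1/(\sqrt{12}\,\tau)$. By Fubini's theorem, for every locally Lipschitz $g$ and every interval $K\ni s_0$,

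$$
\int_K|g-g(s_0)|\,d\nu\le\int_K\frac{|g'|}{H}\,d\nu .\tag{8}
$$

**Lemma 4.** *Let $D_1,\dots,D_n$ be non-negative convex functions on the interval, and suppose that $\Lambda-\sum_iD_i$ is convex. With $\mu_\nu=\sum_i\nu(D_i)$,*

$$
\sum_i|D_i'|\le(2+8\mu_\nu)H .
$$

*Proof.* Let $b_i=D_i'(s_0)$. Convexity and non-negativity give $D_i(s)\ge(b_i(s-s_0))_+$. Since $\nu\le H_0$, both $\int(s-s_0)_+\,d\nu$ and $\int(s_0-s)_+\,d\nu$ are at least $1/(8H_0)$. Hence $\sum_i|b_i|\le8H_0\mu_\nu$.

At a given $s$, all the differences $D_i'(s)-b_i$ have the sign of $s-s_0$. So does the corresponding difference for the convex function $\Lambda-\sum_iD_i$. Therefore

$$
\sum_i|D_i'(s)-b_i|\le|\Lambda'(s)-\Lambda'(s_0)|\le H(s)+H_0 .
$$

Adding the two bounds and using $H_0\le H$ finishes the proof. ∎

To pass to $\mathbb R^d$ we use the following result of Klartag (2017, Theorems 1.4 and 1.5), which is needed only for $d\ge2$.

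> Let $\phi$ satisfy $\int\phi=0$ and $\int(1+|x|)|\phi|<\infty$. There are a 1-Lipschitz function $u$ and disjoint open segments, possibly unbounded, that cover almost all of $\{\phi\ne0\}$ and along which $u$ increases at unit speed. Lebesgue measure on their union disintegrates into measures with log-concave densities on the segments, and $\phi$ integrates to zero against almost every one of them.

Given a set $A$ with $\pi(A)=a\in(0,1)$, apply this with $\phi=(\mathbf 1_A-a)\pi$. It writes $\pi$ as the mean of a random one-dimensional law $\nu$, called a *needle*. The density of $\nu$ is $\pi$ times a log-concave function, and

$$
\nu(A)=a,\qquad \mathbb E\,\tau^2=\mathbb E\operatorname{var}_\nu(u)\le\operatorname{var}_\pi(u)\le\psi^2 .\tag{9}
$$

Here $\psi^2$ is the largest variance under $\pi$ of a 1-Lipschitz function. This way of averaging over needles is also Klartag's.

Under (4) we have $\psi\le C$, since isotropic log-concave laws have uniformly bounded Poincaré constants (Bizeul, Klartag and Lehec, 2026, Theorem 1.1). Using instead the earlier bound $\psi^2\le C\log(d+1)$ of Klartag (2023) replaces $\kappa$ by $\kappa\log(d+1)$ in Theorems 1 and 2. Theorems 3 and 4 use neither result.

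**Proposition 1.** *Let $D_1,\dots,D_n$ be any non-negative convex functions such that $\pi$ is a log-concave function times $e^{-\sum_iD_i}$, and let $\mu=\sum_i\pi(D_i)$. Let $P$ be $\pi$-reversible, and suppose that for some $\beta\ge0$ and all $x,x'$ in $\{\pi>0\}$,*

$$
\|P(x,\cdot)-P(x',\cdot)\|\le\varrho(x,x'):=\beta|x-x'|+\sum_i|D_i(x)-D_i(x')| .
$$

*Then*

$$
\operatorname{Gap}(P)\ge\frac1{128\,(5+16\mu+8\beta\psi)^2}.
$$

*Proof.* Let $\pi(A)=a\in(0,1/2]$. Within $\{\pi>0\}$ define

$$
A_1=\{x\in A:P(x,A^c)<1/4\},\qquad A_2=\{x\notin A:P(x,A)<1/4\},
$$

and let $A_3$ be the remainder. By reversibility,

$$
\int_AP(x,A^c)\,\pi(dx)\ge\pi(A_3)/8 .\tag{10}
$$

If $x\in A_1$ and $x'\in A_2$, then $P(x,A)-P(x',A)>1/2$, so $\varrho(x,x')>1/2$.

Fix a needle $\nu$ as in (9), and regard all sets as subsets of it. Let $g=\min\{1,2\varrho(\cdot,A_1)\}$. This function is locally Lipschitz, and equals $0$ on $A_1$ and $1$ on $A_2$. Thus $g'=0$ almost everywhere outside $A_3$. By Lemma 4 and (7),

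$$
|g'|\le2\Big(\beta+\sum_i|D_i'|\Big)\le(4+16\mu_\nu+8\beta\tau)H .
$$

Inequality (8) on the whole needle now gives

$$
a-\nu(A_3)\le\min\{\nu(A_1),\nu(A_2)\}\le\int|g-g(s_0)|\,d\nu\le(4+16\mu_\nu+8\beta\tau)\,\nu(A_3).
$$

We have $\mathbb E\mu_\nu=\mu$ and $\mathbb E\tau\le\psi$. By Jensen's inequality, $\pi(A_3)\ge a/(5+16\mu+8\beta\psi)$. Together with (10) this bounds the conductance. The gap is at least half the squared conductance (Lawler and Sokal, 1988), which gives the claim. ∎

### 2.6 Counter-example: unmodified factors

The slopes cannot be dispensed with. Let $n$ be even, and take half of the $f_i$ equal to $(x-\sqrt n)^2/(2n)$ and half equal to $(x+\sqrt n)^2/(2n)$. With $U=0$ the target is $\mathcal N(0,1)$ and $M=1$. Pairing factors of opposite kinds shows that $\sum_i|f_i(x)-f_i(x')|\ge\sqrt n\,|x-x'|$.

For any symmetric proposal $q$, rule (2) with these factors has expected squared jump

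$$
\iint (x-x')^2\,q(x,x')\sqrt{\pi(x)\pi(x')}\;e^{-\frac12\sum_i|f_i(x)-f_i(x')|}\,dx\,dx'\le\sup_{r>0}r^2e^{-r\sqrt n/2}<\frac3n .
$$

Its gap is thus below $2/n$. After tangents at a common point are removed, all the factors coincide up to constants, and testing them separately loses nothing.

## 3. Optimisation

We first find how large $\sigma$ may be taken. We then show that no other method improves on the resulting cost.

### 3.1 Optimising the proposal mechanism

Under (4), let $S^\delta$ denote the set of points within distance $\delta$ of $S$. The key estimate says that, measured by the surrogate, the slices grow at rate $L$ instead of $d$.

**Lemma 5.** *Under Condition 1, for every $\delta>0$,*

$$
\int q_y(S_t^\delta)\,\lambda(dy,dt)\le e^{8L\delta}.
$$

*Proof.* Put $e_i=c_i-c_i^*$, so that $h_i=D_i-\langle e_i,\cdot\rangle$, and put $s=1+4\delta$. Let $x'=x+v$ with $x\in S_t$ and $|v|\le\delta$. By convexity and Lemma 3,

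$$
s\,h_i(x'/s)\le h_i(x)+4\delta\,h_i\big(v/(4\delta)\big)\le t_i+\delta(8\mu_i+|e_i|).
$$

For fixed $x'$ it follows that

$$
\int\mathbf 1\{x'\in S_t^\delta\}\,e^{-\sum_it_i}\,dt\le\exp\Big\{\delta(8\mu+\Delta)-\sum_is\,h_i(x'/s)\Big\}.
$$

The integral in the statement is the integral of the left side against $\tilde\pi(x')\,dx'$. On the right side the slopes cancel:

$$
\tilde\pi(x')\,e^{-\sum_ish_i(x'/s)}=e^{-U(x')-sV(x'/s)} .
$$

We obtain the bound $\exp\{\delta(8\mu+\Delta)+\Psi(s)\}$. By (5), its exponent is at most $\delta(4M+4\mu+\Delta)\le8L\delta$. ∎

**Lemma 6.** *Assume Condition 1 and start Algorithm 1 from $x\sim\pi$.*

*(a) The first proposal is rejected with probability at most $11L\sigma$.*

*(b) Let $8\le N<\infty$ and $\sigma=1/(8L\sqrt{2\log N})$. Then the expected number of proposals is at most $22$, and all $N$ proposals fail with probability at most $18/N$.*

*Proof.* Since $\Gamma\preceq I$, the density $q_y$ is a log-concave function times a Gaussian density with covariance $\sigma^2I$. It therefore satisfies the Gaussian isoperimetric inequality (Bakry and Ledoux, 1996):

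$$
q_y(S_t^\delta)\ge\Phi\big(\Phi^{-1}(p)+\delta/\sigma\big),\qquad p=p(y,t).\tag{11}
$$

(a) Subtract $\int p\,d\lambda=1$ from both sides in Lemma 5, divide by $\delta$, and let $\delta\to0$. By (11) and Fatou's lemma, $\int\varphi(\Phi^{-1}(p))\,d\lambda\le8L\sigma$. By concavity, $\varphi(\Phi^{-1}(p))\ge\frac34\min(p,1-p)$. The rejection probability is $\int(1-p)p\,d\lambda$, which is thus at most $11L\sigma$.

(b) Let $0<\eta<1$ and $\delta=\sigma\sqrt{2\log(1/\eta)}$. If $p\ge\eta$, the right side of (11) is at least $1/2$. Lemma 5 then gives

$$
\lambda(p\ge\eta)\le2\exp\sqrt{\frac{\log(1/\eta)}{\log N}} .
$$

Since $\log N\ge2$, this implies $\lambda(p\ge2^{-j}/N)\le2e\,2^{j/4}$ for $j\ge0$. Summing over dyadic ranges of $p$,

$$
\int_{p<1/N}p\,d\lambda\le\sum_{j\ge1}\frac{2^{1-j}}{N}\,2e\,2^{j/4}\le\frac{16}{N}.
$$

The expected number of proposals is at most $\int\min(N,1/p)\,p\,d\lambda\le2e+16\le22$. Since $pe^{-Np}\le1/(eN)$, the failure probability satisfies $\int(1-p)^Np\,d\lambda\le16/N+2/N$. ∎

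**Theorem 1.** *Assume Condition 1. Let $\pi_0$ be $w$-warm and let $0<\varepsilon<1$. For a sufficiently large universal $C$, put*

$$
N=\big\lceil(C\kappa Lw/\varepsilon)^3\big\rceil,\qquad\sigma=\frac1{8L\sqrt{2\log N}} .
$$

*Then $\|\pi_0P_N^k-\pi\|\le\varepsilon$ for some $k=O\big(\kappa L^2\log^2(2\kappa Lw/\varepsilon)\big)$. The expected total number of proposals tested against the costly factors is*

$$
O\big(w\,\kappa\,L^2\log^2(2\kappa Lw/\varepsilon)\big).
$$

*The implied constants are universal.*

*Proof.* The kernel $P_\infty(x,\cdot)$ depends on $x$ only through the law of $(Y,T)$. The laws of $Y$ from $x$ and from $x'$ are within $\sqrt\kappa\,|x-x'|/\sigma$ in total variation. The laws of $T_i$ are shifted exponentials, so they are within $|h_i(x)-h_i(x')|$. Proposition 1 therefore applies with $\beta=\sqrt\kappa/\sigma+\Delta$, and

$$
\operatorname{Gap}(P_\infty)\ge\frac{c}{\kappa L^2\log N}.
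$$

As $P_\infty$ is positive semidefinite, $\|\pi_0P_\infty^k-\pi\|\le\sqrt w\,e^{-k\operatorname{Gap}(P_\infty)}$. This is at most $\varepsilon/2$ for $k=\lceil c^{-1}\kappa L^2\log N\,\log(2w/\varepsilon)\rceil$.

Every law $\pi_0P_N^j$ is $w$-warm. Couple the two chains until the first iteration in which all $N$ proposals fail. By Lemma 6, this happens within $k$ iterations with probability at most $18wk/N$. Our choice of $N$ makes this at most $\varepsilon/2$. The same lemma bounds the expected number of proposals by $22wk$. ∎

### 3.2 The original rule with one proposal

When $U$ is a convex quadratic, $Q$ is a Gaussian autoregressive proposal. When $U=0$, it is a random walk with constant drift. In these cases no repetition is needed.

**Theorem 2.** *Assume Condition 1, and let $U$ be a convex quadratic, possibly zero. Let $\pi_0$ be $w$-warm, let $0<\varepsilon<1$, and take $\sigma=c\varepsilon/(wL)$ for a sufficiently small universal $c$. Then the lazy chain $(I+P_1)/2$ is within $\varepsilon$ of $\pi$ after $O\big(\kappa L^2(w/\varepsilon)^2\log(2w/\varepsilon)\big)$ iterations.*

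*Proof.* Let $q$ be the density of $Q$, and let $\ell(x)$ be the acceptance probability from $x$. Since $q(x,x')$ is log-concave in $(x,x')$, Prékopa's theorem shows that

$$
\pi(x)\ell(x)=\int\tilde\pi(x)\,q(x,x')\exp\Big\{-\sum_i\max\big(h_i(x),h_i(x')\big)\Big\}dx'
$$

is log-concave. Hence $\nu\ell$ is log-concave on every needle $\nu$.

We first show that $\ell$ can be small only in the tails of a needle. Put $\delta_\nu=\nu(1-\ell)$ and $b(s)=\min\{F(s),1-F(s)\}$, and suppose that $\ell(s)<7/8$. By unimodality, $\nu\ell\le\frac78\nu(s)$ on one whole side of $s$. By concavity of $J$, we have $\nu\ge\frac{15}{16}\nu(s)$ wherever $|F-F(s)|\le b(s)/16$. So $\ell\le14/15$ on a set of $\nu$-measure $b(s)/16$, which gives $\delta_\nu\ge b(s)/240$. Therefore

$$
\ell\ge7/8\quad\text{on the interval }K=\{b>240\,\delta_\nu\}.
$$

Put $\alpha=\varepsilon/(2w)$, and choose $c$ so that $11L\sigma\le\alpha/4000$. Let $\alpha<a=\pi(A)\le1/2$, and define $A_1,A_2,A_3$ for $P_1$ as in Proposition 1. By Lemma 6(a), (9) and Markov's inequality, with probability at least $1/2$ a needle satisfies both $\delta_\nu\le a/1000$ and $\tau\le2\psi$.

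On such a needle, $K$ contains the median and $\nu(K^c)\le a/2$. Put $\beta=\sqrt\kappa/\sigma$. For $x\in A_1\cap K$ and $x'\in A_2\cap K$,

$$
\tfrac12<\|P_1(x,\cdot)-P_1(x',\cdot)\|\le\tfrac14+\|Q(x,\cdot)-Q(x',\cdot)\|\le\tfrac14+\beta|x-x'| .
$$

Apply (8) on $K$ to $g=\min\{1,4\beta\operatorname{dist}(\cdot,A_1\cap K)\}$. Using (7), we obtain

$$
a/2-\nu(A_3)\le16\beta\tau\,\nu(A_3).
$$

Averaging and using (10), we find $\int_AP_1(x,A^c)\,\pi(dx)\ge a/\{32(1+32\beta\psi)\}$.

Suppose that a lazy reversible chain has flow at least $\chi\,\pi(A)$ out of every set with $\alpha<\pi(A)\le1/2$. Then, from a $w$-warm start, it is within $w\alpha+w(1-\chi^2/2)^k$ of $\pi$ after $k$ steps (Lovász and Simonovits, 1993, Corollary 1.5). Here $1/\chi=O(\sqrt\kappa\,Lw/\varepsilon)$, and the claim follows. ∎

### 3.3 Optimality among divide-and-conquer schemes

Suppose that only machine $i$ knows $f_i$. The surrogate, the tuning, the starting point $X_0$ and a stream of random numbers are public.

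A *protocol* proceeds by *polls*. In a poll, each machine computes one bit, in any way it likes, from its own factor, its own random numbers and the public information. The smallest index of a machine whose bit is $1$ is then made public, or the fact that there is none. The decision to stop and the output $X_1$ are functions of the public information. Silence is free in this model, as it is on a shared channel.

Algorithm 1 uses one poll per proposal. An ordinary broadcast of one bit is also a poll. Protocols may therefore exchange quantised gradients, draws from subposteriors, or any other finite message.

We call a protocol *correct* on a class of targets if, for every $\pi$ in the class and every 2-warm law of $X_0$, the law of $X_1$ is within $1/100$ of $\pi$.

The hard targets are truncated Gaussians. In this subsection we drop (4). Given $g_1,\dots,g_n\in\mathbb R^d$, let $G$ be the matrix with rows $a_j=g_j/\sqrt d$, and let

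$$
\pi_G=\mathcal N(0,I)\ \text{ conditioned on }\ \{x:\langle a_j,x\rangle\ge-1\text{ for all }j\}.
$$

Thus $U=|x|^2/2$, and $f_j$ is $0$ on a half-space and $\infty$ outside it. Each $\pi_G$ satisfies the Poincaré inequality with constant $1$, so $\Sigma\preceq I$.

Call $G$ *regular* if $\frac12I\preceq GG^\top\preceq2I$ and $\Sigma\succeq c_0I$, where the universal constant $c_0$ is fixed in the next proof. By Lemma 2(c), every regular target satisfies Condition 1 with the same tuning:

$$
\text{all slopes zero},\qquad\Gamma=c_0I,\qquad\kappa=1/c_0,\qquad L=n+1 .
$$

Let $\mathbb P$ be the law of independent standard Gaussian vectors $g_1,\dots,g_n,X_0$, conditioned on $\langle a_j,X_0\rangle\ge-1$ for all $j$. Under $\mathbb P$, the law of $X_0$ given $G$ is $\pi_G$. Write $e=X_0/|X_0|$ and $g_j=\zeta_je+g_j^\perp$. Given $X_0$, all the $\zeta_j$ and $g_j^\perp$ are independent. Each $g_j^\perp$ is standard Gaussian on $e^\perp$, and each $\zeta_j$ is standard normal conditioned to exceed $-\sqrt d/|X_0|$.

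**Lemma 7.** *As $n\to\infty$, uniformly in $d\ge4n\log n$, the following hold with $\mathbb P$-probability tending to one: $G$ is regular, and*

$$
\sqrt d/2\le|X_0|\le2\sqrt d,\qquad\sum_j\zeta_j\ge n/25 .\tag{12}
$$

*Proof.* The conditioning event has probability at least $2^{-n}$. Before conditioning, the singular values of $G$ and the number $|X_0|/\sqrt d$ lie within $3\sqrt{n/d}$ of $1$, except with probability at most $4e^{-2n}$ (Davidson and Szarek, 2001). This gives the bounds on $GG^\top$ and $|X_0|$. When $|X_0|\ge\sqrt d/2$, each $\zeta_j$ has mean at least $\varphi(2)>1/20$ and variance at most $1$. Chebyshev's inequality completes (12).

It remains to bound $\Sigma$ from below. Let $\pi_{-j}$ be the target without constraint $j$, let $m_j$ be its mean, and let $\Pi_j$ be the projection onto the span of the other rows. The constraint set is convex and contains $0$, so along each ray it only truncates the radius from above. Hence $|m_j|^2\le\mathbb E_{\pi_{-j}}|\Pi_jX|^2\le n$. Given the other rows, the $\mathbb P$-density of $g_j$ is at most twice the Gaussian density. Therefore $|\langle a_j,m_j\rangle|\le1$ for all $j$, except with probability at most $4ne^{-d/(2n)}\le4/n$.

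Assume this, together with the bounds on $GG^\top$. Under $\pi_{-j}$, the variable $\langle a_j,X\rangle$ is the sum of two independent terms. One is $\langle a_j,\Pi_jX\rangle$, whose second moment is at most $3$. The other is a centred Gaussian of variance at least $1/2$. Hence

$$
\pi_G(\langle a_j,X\rangle\ge0)\ge\pi_{-j}(\langle a_j,X\rangle\ge0)\ge\tfrac23\Phi(-3\sqrt2).\tag{13}
$$

Under $\pi_G$, the vector $z=GX$ has density proportional to $e^{-z^\top Rz/2}$ on $[-1,\infty)^n$, where $R=(GG^\top)^{-1}\preceq2I$. For a unit vector $\theta\in\mathbb R^n$ define

$$
\xi_j(z_j)=\theta_j(1-e^{-1-z_j}),\qquad S=\sum_j\big\{\xi_j\,(Rz)_j-\xi_j'\big\}.
$$

As $\xi_j$ vanishes at $-1$, integration by parts gives $\mathbb E[Sh]=\mathbb E\langle\xi,\nabla h\rangle$ for smooth $h$ whose value and gradient grow polynomially. Thus $\mathbb ES=0$, and $\mathbb E[S\langle\theta,z\rangle]=\sum_j\theta_j\mathbb E\xi_j\ge c$ by (13). Taking $h=S$ and integrating by parts once more gives

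$$
\mathbb ES^2=\mathbb E\Big[\xi^\top R\xi+\sum_j\xi_j'^2\Big]\le3 .
$$

By the Cauchy–Schwarz inequality, $\operatorname{var}\langle G^\top\theta,X\rangle\ge c^2/3\ge c^2|G^\top\theta|^2/6$. The component of $X$ orthogonal to the rows is an independent standard Gaussian. So $\Sigma\succeq c_0I$ with $c_0=\min(1,c^2/6)$. ∎

**Theorem 3.** *Let $n$ be sufficiently large and $d\ge4n\log n$. Every protocol that is correct on the regular targets uses, for one of them and from $X_0\sim\pi$, at least $cL^2/\log L$ polls on average, where $L=n+1$. If the protocol only broadcasts bits, it uses at least $cL^2$ bits.*

*Proof.* Suppose that the expected number of polls from $X_0\sim\pi_G$ is at most $B$ for every regular $G$. We first show that the output must point along a direction correlated with $\sum_jg_j^\perp$. We then show that a short transcript cannot reveal such a direction.

*Step 1: the output is far from the input.* Fix a regular $G$, let $X_0\sim\pi_G$, and put $v=X_1-X_0$. Take an orthonormal basis of the kernel of $G$. Each of the $d-n\ge d/2$ corresponding coordinates is standard normal under $\pi_G$.

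Conditioning on the sign of one such coordinate gives a 2-warm law. By correctness, that coordinate changes sign with probability at least $0.49$. Its initial modulus is below $1/4$ with probability at most $0.2$. So it moves by at least $1/4$ with probability at least $1/4$.

The fraction of these coordinates that move by at least $1/4$ therefore has mean at least $1/4$. It is at least $1/8$ with probability at least $1/7$. On that event,

$$
|v|\ge\sqrt d/16 .\tag{14}
$$

*Step 2: the output is correlated with the constraints.* Let $s=\sum_jg_j$, so that $|s|\le2\sqrt{dn}$ by regularity. The functions $|x|$ and $\langle s,x\rangle/|s|$ have variance at most $1$ under $\pi_G$. By Chebyshev's inequality and correctness, except with probability $0.02$,

$$
\big||X_1|-|X_0|\big|\le40,\qquad|\langle s,v\rangle|\le80\sqrt{dn}.\tag{15}
$$

Now draw $(G,X_0)$ from $\mathbb P$, extending the machines' rules arbitrarily where they are undefined. Cut the protocol off after $B'=\lceil100B\rceil$ polls, with output $X_0$ if it has not stopped. For regular $G$ this changes the output with probability at most $0.01$. By Lemma 7, for large $n$, the statements (12), (14) and (15) hold together with probability at least $1/10$.

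Let $\theta=v/|v|$, with $\theta=e$ when $v=0$. On this event, for large $n$,

$$
\langle e,\theta\rangle=\frac{|X_1|^2-|X_0|^2-|v|^2}{2|X_0|\,|v|}\le\frac{41}{|v|}-\frac1{64}\le-\frac1{128}.
$$

With $s^\perp=\sum_jg_j^\perp$, it follows that

$$
\langle s^\perp,\theta\rangle=\langle s,\theta\rangle-\langle e,\theta\rangle\sum_j\zeta_j\ge\frac n{3200}-1280\sqrt n\ge\frac n{6400}.
$$

Therefore

$$
\mathbb E\langle s^\perp,\theta\rangle^2\ge cn^2 .\tag{16}
$$

*Step 3: a short transcript gives little correlation.* Let $\mathcal F_0$ be generated by $X_0$ and all the random numbers, public and private. Let $\mathcal F$ be generated by $\mathcal F_0$ and the transcript. Then $\theta$ is $\mathcal F$-measurable.

Given $\mathcal F_0$, the event that a particular transcript occurs has the form $\bigcap_j\{g_j\in E_j\}$, since the outcome of each poll imposes separate conditions on the machines. The $g_j$ therefore remain independent given $\mathcal F$.

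Let $e^{-K_j}$ be the probability given $\mathcal F_0$ of the set $E_j$ that belongs to the realised transcript. Then $\mathsf H=\mathbb E\sum_jK_j$ is the conditional entropy of the transcript, so

$$
\mathsf H\le B'\log(n+1).
$$

Given $\mathcal F$, the density of $g_j^\perp$ with respect to the Gaussian law on $e^\perp$ is at most $e^{K_j}$. Put $b_j=\mathbb E[g_j^\perp\mid\mathcal F]$. For a standard normal $Z$ we have $\mathbb Ee^{tZ}=e^{t^2/2}$ and $\mathbb Ee^{Z^2/4}=\sqrt2$. Jensen's inequality then gives

$$
|b_j|^2\le2K_j,\qquad\mathbb E\big[\langle g_j^\perp,\theta\rangle^2\mid\mathcal F\big]\le4K_j+2 .
$$

For $i\ne j$, conditional independence gives $\mathbb E\langle b_i,b_j\rangle=\mathbb E\langle g_i^\perp,g_j^\perp\rangle=0$. Splitting $\langle s^\perp,\theta\rangle$ into its conditional mean and its fluctuation,

$$
\mathbb E\langle s^\perp,\theta\rangle^2\le\mathbb E\Big|\sum_jb_j\Big|^2+\mathbb E\sum_j(4K_j+2)\le6\mathsf H+2n .
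$$

Comparison with (16) yields $\mathsf H\ge cn^2$, and hence $B\ge cn^2/\log n$. If only bits are broadcast, then $\mathsf H\le B'\log2$, so $B\ge cn^2$. ∎

For these targets one poll determines the value of $V$ at any public point. The bound $cL^2/\log L$ therefore also applies to every algorithm that accesses $V$ by evaluations. On the same class, Theorem 1 uses $O(L^2\log^2L)$ polls or evaluations. Under Condition 1 with bounded $\kappa\ge1/c_0$, the worst-case cost is thus $L^2$ up to logarithms, and Delayed Acceptance attains it.

### 3.4 Ranking the blocks

For finite factors with polynomial growth, Lemma 2(b) gives

$$
M=\sum_iM_i,\qquad M_i=\mathbb E_\pi\langle X-m,\nabla f_i(X)\rangle\ge0 .
$$

Moving factor $i$ into the surrogate leaves $\pi$ unchanged and lowers $M$ by exactly $M_i$. If the surrogate can hold a given number of factors, our bounds thus favour those with the largest $M_i$. Each $M_i$ is the trace of a posterior covariance and can be estimated from a pilot run. In Gaussian linear regression it is the leverage of observation $i$.

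## 4. Relation with other methods

### 4.1 Delayed Acceptance and slice sampling

Banterle et al. observe that Delayed Acceptance resembles the product slice sampler (Edwards and Sokal, 1988; Damien, Wakefield and Walker, 1999). For a target $\pi=\tilde\pi\prod_ie^{-h_i}$, that sampler draws $T$ as in Algorithm 1 and then draws from $\tilde\pi$ restricted to $S_T$. Call its kernel $P_{\rm sl}$.

Roberts and Rosenthal (1999) give sufficient conditions for its geometric ergodicity. Neal (2003) argues that one auxiliary variable per observation makes it slow. With a single factor, Natarovskii, Rudolf and Sprungk (2021) prove a gap of at least $1/(d+1)$ for rotation-invariant log-concave targets. The next result covers any number of factors, and it needs no preconditioner.

**Theorem 4.** *Let $\tilde\pi$ be log-concave, and let $h_1,\dots,h_n$ be convex and bounded below. Put $\bar\mu=\sum_i\pi(h_i-\inf h_i)$. Then*

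$$
\operatorname{Gap}(P_{\rm sl})\ge\frac1{128\,(5+16\bar\mu)^2}.
$$

*If $\tilde\pi$ is constant and the $h_i$ share a minimiser, then $\bar\mu\le d$. Every finite product of log-concave factors can be put in this form by subtracting slopes that sum to zero. For each $d\ge3$ there is such a target, with two factors, for which $\operatorname{Gap}(P_{\rm sl})\le12/d^2$.*

*Proof.* The kernel depends on $x$ only through the law of $T$. Apply Proposition 1 with $D_i=h_i-\inf h_i$ and $\beta=0$.

Now let $\tilde\pi$ be constant, and let the common minimiser be $0$, so that $\pi\propto e^{-D}$ with $D(0)=0$. For $s\ge1$ we have $D(sx)\ge sD(x)$, and hence $\int e^{-sD}\ge s^{-d}\int e^{-D}$. Differentiating at $s=1$ gives $\bar\mu=\pi(D)\le d$.

If $\pi\propto e^{-\sum_if_i}$ has mode $x^*$, the sum rule for subdifferentials provides $c_i\in\partial f_i(x^*)$ with $\sum_ic_i=0$. The rule applies because the domains share an interior point. Each $h_i=f_i-\langle c_i,\cdot\rangle$ is then minimised at $x^*$.

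For the last claim, consider the cone

$$
\{(a,b,z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}:\ a,b\ge0,\ |z|\le a+b\}.
$$

Let $h_1=a$ and $h_2=b$ on the cone, and let both be infinite outside it. Under $\pi$, the sum $a+b$ is Gamma with shape $d$, and $a/(a+b)$ is uniform and independent of it. Thus $\operatorname{var}_\pi(a)\ge d^2/12$. The Dirichlet form of $a$ equals $\mathbb E\operatorname{var}(a\mid T)\le\operatorname{var}(T_1-a)=1$. ∎

### 4.2 Proximal samplers and subposterior methods

The auxiliary Gaussian $Y$ comes from Titsias and Papaspiliopoulos (2018) and from the proximal sampler of Lee, Shen and Tian (2021). With a flat surrogate and one hard constraint, Algorithm 1 is essentially the In-and-Out algorithm of Kook, Vempala and Zhang (2024). Capping the number of proposals, and controlling them by the growth of an enlarged set, are their ideas. Lemma 5 supplies the growth estimate relative to a general surrogate, and Proposition 1 handles the separate tests.

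Subposterior methods (Neiswanger, Wang and Xing, 2014; Scott et al., 2016) communicate in one round but must approximate the product of the subposteriors. Algorithm 1 leaves $\pi$ exactly invariant and needs many rounds. After each machine has sent its slope once, only vetoes are transmitted.

## 5. Examples

### 5.1 Logistic regression

Take a Gaussian prior as the surrogate, with one factor $f_i(x)=\log(1+e^{\langle a_i,x\rangle})-y_i\langle a_i,x\rangle$ per observation. Lemma 2 gives $M\le\min(n,d)$ for every design and every set of responses, including separable ones. Theorems 1 and 2 therefore hold uniformly in the sample size, with no appeal to asymptotic normality.

With an intercept only, this is the binomial likelihood on which Banterle et al. observe the acceptance rate falling as the likelihood is split. On the logit scale, the factors all coincide once their tangents are removed. Splitting then has no effect on the acceptance probability.

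### 5.2 High-dimensional priors

If the prior $\mathcal N(0,\Sigma_0)$ is the surrogate and $V$ is finite with polynomial growth, integration by parts in (3) gives

$$
M=\operatorname{tr}(I-\Sigma_0^{-1}\Sigma).
$$

This is the total relative reduction of variance from prior to posterior. For a Laplace, total-variation or shape-constrained log-concave prior, and a log-concave likelihood depending on $r$ linear measurements, Lemma 2(c) gives $M\le r$. The bound is unaffected by refining the discretisation or by lowering the noise level.

### 5.3 Flattened surrogates

Banterle et al. recommend flattened surrogates such as $\pi^\beta$ with $0\le\beta\le1$. If $\log\pi$ is finite with polynomial growth, then (3) gives $M=(1-\beta)d$. Our bound on the number of costly evaluations falls from order $d^2$ to order $1+(1-\beta)^2d^2$, up to logarithms.

## 6. Conclusion

For log-concave factors, the worst-case cost of a tuned Delayed Acceptance sampler is the square of the effective dimension left outside the surrogate, up to logarithms. Once tangents are removed, splitting the costly part into any number of separate tests does not change this order. No protocol based on evaluations, vetoes or broadcast bits improves on it by more than logarithmic factors.

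Two questions remain open. Our lower bound uses as many machines as effective dimensions, so a small number of machines might get by with less communication. And our upper bounds require the ratio of the target to the surrogate to be log-concave, which leaves out most surrogates obtained from coarse numerical solvers.
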